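\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theo}{\small\bf Theorem}
\newtheorem{lem}{\small\bf Lemma}
\newtheorem{cor}{\small\bf Corollary}
\newtheorem{rem}{\small\bf Remark}
\newenvironment{REM}{\begin{rem}\rm}{\end{rem}}
\newenvironment{pr}[1]{\noindent{\small\bf #1:}}{\ Q.E.D.\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\Pr}{\mathbb{P}}

\begin{document}

\title{\bf The discrete Cauchy characteristic function\\
from the arcsine series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of Papadatos' formula for the characteristic
function of the Cauchy-Cacoullos distributions, normalizing constant
included, for every value of the parameter. It consists of one
substitution in a power series with nonnegative coefficients and one
elementary integral. No convergence or uniqueness theorem for Fourier
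series is used, and no remainder is estimated. The proof also represents
each of these distributions as a mixture of centered binomials.
\end{abstract}

\section{Introduction and summary}
\label{sec.1}

Cacoullos proposed a discrete Cauchy random variable (r.v.), whose
probability mass function (p.m.f.) is proportional to $1/(1+k^2)$,
$k\in\Z$, and he asked for its normalizing constant and its characteristic
function (ch.f.). Papadatos \cite{Pa} found both, for the whole
{\it Cauchy-Cacoullos family}
\begin{equation}
\label{pmf}
f_\lambda(k)=\frac{\tanh(\lambda\pi)}{\pi}\,
\frac{\lambda}{\lambda^2+k^2},\qquad k\in\Z,\quad \lambda>0,
\end{equation}
completed by the point mass $f_0$ at zero. His main result (Theorem 2 of
\cite{Pa}, together with Corollary 2) says that
\begin{itemize}
\item[(A)] the numbers $f_\lambda(k)$ add up to one;
\item[(B)] their ch.f.\ equals $\cosh(\lambda(\pi-t))/\cosh(\lambda\pi)$
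for $0\le t\le2\pi$.
\end{itemize}

The series behind (A) and (B) is classical. Computing the Fourier
coefficients of the hyperbolic cosine is easy; the difficulty is to show
that the function is the sum of a trigonometric series. In \cite{Pa} this
is taken from the convergence theorem for Fourier series. The shortest
proof of that theorem known to us, by Chernoff \cite{Ch}, combines a
telescoping sum with the Riemann--Lebesgue lemma. One can use instead Abel
or Fej\'er summation, the uniqueness theorem, or Poisson summation, all of
which rest on kernel estimates (see \cite{SS}), or else residues and a
bound on expanding contours (cf.\ \cite{WW}, \S7.4). The elementary trick of
Herglotz \cite{AZ} gives the cotangent expansion, which corresponds to (A)
only. A recent derivation of the companion series over odd integers
\cite{Be} again starts from Fourier convergence, for the square wave.

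Here the difficulty is removed by the identity
\begin{equation}
\label{key}
\pi-t=2\arcsin\big(\cos(t/2)\big),\qquad 0\le t\le 2\pi.
\end{equation}
The Taylor coefficients of $\arcsin$ and $\cosh$ are nonnegative, so
(\ref{key}) displays the function in (B) as a mixture of powers of
$\cos^2(t/2)$. It is therefore the ch.f.\ of {\it some} integer-valued
r.v., and it only remains to read off the p.m.f. This takes the same
integral as in \cite{Pa}, and (A) needs no further argument.

The ingredients are old. Euler \cite{Eu}, and later Choe \cite{Co},
evaluated $\sum n^{-2}$ by substituting a sine into the arcsine series, and
Lebesgue \cite{Le} expanded a function with a corner by means of the
binomial series. The closest work concerns positive definite functions on
spheres. Power series in $\cos t$ with nonnegative coefficients were
studied by Schoenberg \cite{Sc}, and Gneiting \cite{Gn} shows that
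$e^{-\lambda t}$, $0\le t\le\pi$, is such a series; Lemma \ref{lem.1} below
is a half-angle statement of the same kind. Cimpoea\c{s} \cite{Ci} obtains
the Fourier series of $1/(a-\cos t)$, $|a|>1$, by expanding in powers of
$\cos t$. What we offer is the use of this positivity as a complete
substitute for Fourier theory in the proof of (A) and (B), which we have
not seen elsewhere. None of the works just cited is needed in the proofs.

Section \ref{sec.2} contains the whole proof of (A) and (B); see Theorem
\ref{theo.1}. Section \ref{sec.3} records the resulting binomial mixture
(Corollary \ref{cor.2}) and a brief proof of Theorem 6 of \cite{Pa}, on
limits of sums (Theorem \ref{theo.2}).

\section{The characteristic function}
\label{sec.2}

Termwise integration of the binomial series
$(1-y^2)^{-1/2}=\sum_{j\ge0}\binom{2j}{j}4^{-j}y^{2j}$, $0\le y<1$, gives
\begin{equation}
\label{arcsin}
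\arcsin y=\sum_{j=0}^\infty\binom{2j}{j}\frac{y^{2j+1}}{4^j(2j+1)},
\qquad 0\le y\le1.
\end{equation}
The endpoint $y=1$ is included because all terms are nonnegative.

\begin{lem}
\label{lem.1}
Let $H(x)=\sum_{m\ge0}h_mx^{2m}$, with all $h_m\ge0$ and $H(\pi)=1$. Then
there is a p.m.f.\ $p$ on $\Z$ such that
\begin{equation}
\label{series}
H(\pi-t)=\sum_{k\in\Z}p(k)e^{ikt},\qquad 0\le t\le2\pi.
\end{equation}
\end{lem}
\begin{pr}{Proof}
Substitute (\ref{arcsin}) into $H(2\arcsin y)$ and collect powers of $y$,
as we may for nonnegative terms. Only even powers occur, so
\begin{equation}
\label{mix}
H(2\arcsin y)=\sum_{n=0}^\infty w_ny^{2n},\qquad w_n\ge0,
\end{equation}
for $0\le y\le1$, and by evenness for $-1\le y\le 1$. At $y=1$ we get
$\sum_nw_n=1$. Now take $y=\cos(t/2)$. By (\ref{key}), the left side of
(\ref{mix}) is $H(\pi-t)$. On the right,
\[
y^{2n}=\Big(\tfrac14e^{-it}+\tfrac12+\tfrac14e^{it}\Big)^n
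\]
is the ch.f.\ of a p.m.f.\ $p_n$ on $\{-n,\ldots,n\}$. Hence
(\ref{series}) holds for the mixture $p=\sum_nw_np_n$.
\end{pr}

\begin{theo}
\label{theo.1}
For every $\lambda\ge0$, $f_\lambda$ is a p.m.f., and its ch.f.\ is
\[
\phi_\lambda(t)=\frac{\cosh(\lambda(\pi-t))}{\cosh(\lambda\pi)},
\qquad 0\le t\le2\pi.
\]
For arbitrary $t\in\R$, replace $t$ on the right by
$t-2\pi\lfloor t/(2\pi)\rfloor$.
\end{theo}
\begin{pr}{Proof}
The case $\lambda=0$ is trivial. For $\lambda>0$, apply Lemma \ref{lem.1}
to $H(x)=\cosh(\lambda x)/\cosh(\lambda\pi)$. Since $p$ is summable, we can
multiply (\ref{series}) by $e^{-ikt}$ and integrate term by term:
\begin{align*}
p(k)&=\frac1{2\pi}\int_0^{2\pi}
\frac{e^{\lambda(\pi-t)}+e^{-\lambda(\pi-t)}}{2\cosh(\lambda\pi)}\,
e^{-ikt}\,dt\\
&=\frac{\tanh(\lambda\pi)}{2\pi}
\Big(\frac1{\lambda+ik}+\frac1{\lambda-ik}\Big)=f_\lambda(k).
\end{align*}
Thus $f_\lambda$ is the p.m.f.\ $p$, and (\ref{series}) is its ch.f. The
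last assertion holds because each $e^{ikt}$ has period $2\pi$.
\end{pr}

Taking $\lambda=1$, and noting that $\phi_1$ is even, we recover the answers
to Cacoullos' questions (Corollary 1 and Theorem 1 of \cite{Pa}).

\begin{cor}
\label{cor.1}
We have $\sum_{k\in\Z}(1+k^2)^{-1}=\pi\coth\pi$, and
$\phi_1(t)=\cosh(\pi-|t|)/\cosh\pi$ for $|t|\le2\pi$.
\end{cor}

\begin{REM}
\label{rem.1}
The only fact about trigonometric series used above is that
$\int_0^{2\pi}e^{ijt}dt=0$ for integers $j\ne0$. We never infer that two
functions coincide because their Fourier coefficients do, since
(\ref{series}) is established before any coefficient is computed. Nor is
any work concealed in the binomial series. Indeed, for $|u|<1$ the sum
$B(u)=\sum_{j\ge0}\binom{2j}{j}4^{-j}u^j$ satisfies $2(1-u)B'=B$, by
comparison of coefficients, so $(1-u)B^2$ is constant and equal to $1$.
\end{REM}

\section{Some distributional consequences}
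\label{sec.3}

The proof did not require the values of the weights $w_n$ in (\ref{mix}).
They are easily found from the classical differential equation for
$\cosh(2\lambda\arcsin y)$, and they give a construction of $f_\lambda$ by
coin tossing.

\begin{cor}
\label{cor.2}
For $\lambda>0$, the formula
\[
\Pr(N=n)=\frac{1}{\cosh(\lambda\pi)}\,\frac{4^n}{(2n)!}
\prod_{j=0}^{n-1}(\lambda^2+j^2),\qquad n=0,1,\ldots,
\]
defines a p.m.f. If, given $N$, the r.v.\ $Y$ counts the heads in $2N$
independent tosses of a fair coin, then $Y-N$ has p.m.f.\ $f_\lambda$.
\end{cor}
\begin{pr}{Proof}
The function $G(y)=\cosh(2\lambda\arcsin y)/\cosh(\lambda\pi)$ satisfies
$(1-y^2)G''-yG'=4\lambda^2G$ in $(-1,1)$. Inserting (\ref{mix}) yields
\[
(2n+1)(2n+2)\,w_{n+1}=4(\lambda^2+n^2)\,w_n,\qquad
w_0=1/\cosh(\lambda\pi),
\]
so $w_n=\Pr(N=n)$. Given $N=n$, the ch.f.\ of $Y-N$ is $\cos^{2n}(t/2)$,
that is, its p.m.f.\ is $p_n$. Finally, $\sum_nw_np_n=f_\lambda$ by the
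proof of Theorem \ref{theo.1}.
\end{pr}

Lemma \ref{lem.1} also applies to the limits of sums of independent,
identically distributed Cauchy-Cacoullos r.v.'s. The next result is Theorem
6 of \cite{Pa}. In the proof below, one inequality takes the place of the
Taylor and subsequence arguments of Lemma 3 there. Write
$q(t)=t(2\pi-t)/2$.

\begin{theo}
\label{theo.2}
For any sequence $\lambda_n\ge0$, the following are equivalent.

{\rm (i)} $\phi_{\lambda_n}(t_0)^n\to\delta$ for some $t_0\in(0,2\pi)$ and
some $\delta>0$.

{\rm (ii)} $\sqrt n\,\lambda_n\to\theta$ for some $\theta\in[0,\infty)$.

\noindent
In this case $\theta^2=-(\log\delta)/q(t_0)$, and
$\phi_{\lambda_n}(t)^n\to\psi_\theta(t):=e^{-\theta^2q(t)}$ uniformly in
$[0,2\pi]$. The $2\pi$-periodic extension of $\psi_\theta$ is an infinitely
divisible ch.f., and it differs from every $\phi_\lambda$ with $\lambda>0$.
Thus the family is not discrete stable in the sense of {\rm\cite{Pa}}: no
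such $\phi_\lambda$ is a limit of powers $\phi_{\lambda_n}^n$.
\end{theo}
\begin{pr}{Proof}
Set $r(\lambda)=\tanh(\lambda\pi)/(\lambda\pi)$ and $r(0)=1$. By concavity,
$r(\lambda)\lambda u\le\tanh(\lambda u)\le\lambda u$ for $0\le u\le\pi$.
Multiplying by $\lambda$ and integrating over $|\pi-t|\le u\le\pi$, we get
from Theorem \ref{theo.1} that
\begin{equation}
\label{bound}
r(\lambda)\,\lambda^2q(t)\le-\log\phi_\lambda(t)\le\lambda^2q(t),
\qquad 0\le t\le2\pi.
\end{equation}
Under (i), the lower bound gives $\lambda_n\tanh(\lambda_n\pi)\to0$. Hence
$\lambda_n\to0$ and $r(\lambda_n)\to1$, and (\ref{bound}) shows that
$n\lambda_n^2q(t_0)\to-\log\delta$, which is (ii). Under (ii) we again have
$r(\lambda_n)\to1$, and (\ref{bound}) gives the uniform convergence, and so
(i).

Lemma \ref{lem.1} with $H(x)=\exp(\theta^2(x^2-\pi^2)/2)$ shows that
$\psi_\theta$ is a ch.f.\ for every $\theta\ge0$. It is infinitely
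divisible because $\psi_\theta=(\psi_{\theta/\sqrt m})^m$ for all $m\ge1$.
Lastly, $(\log\psi_\theta)''$ is constant in $(0,2\pi)$, whereas
$(\log\phi_\lambda)''(t)=\lambda^2/\cosh^2(\lambda(\pi-t))$ is not when
$\lambda>0$. Since $\phi_{\lambda_n}^n\to\phi_\lambda$ would imply (i), and
hence $\phi_\lambda=\psi_\theta$, the final claim follows.
\end{pr}

\end{document}
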